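\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\np}{n_{\rm p}}
\newcommand{\nun}{n_{\rm u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The memory cost of missing negative labels:\\ a tight trade-off for kernel positive-unlabeled learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of its data a learner must remember when it has only positive and unlabeled (PU) observations.
Suppose that a function of norm $R$ in a reproducing kernel Hilbert space separates the classes with margin one.
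With $n$ labeled points, the perceptron attains error $O(R^2/n)$ using about $R^2$ bits.
We show that PU learning has no such algorithm.
Let $n$ be the smaller of the two sample sizes, and allow $S\gg R^2$ bits and $n^{o(1)}$ passes.
When the parameters are polynomially related, the optimal error is
\[
\min\Big\{\frac{R}{\sqrt n},\ \frac{R^2}{n}+\frac{R^4}{S}\Big\}
\]
up to a factor $n^{o(1)}$.
Thus the $n^{-1/2}$ rate of kernel mean updates is optimal for every memory size from $R^2$ to $R^3\sqrt n$.
The supervised rate requires $R^2n$ bits, as many as a sketch of every point of the smaller sample.
The lower bound needs no complexity assumption and holds for arbitrary classifiers, the Gaussian kernel, and a known class-prior.
It follows from a general multi-pass memory bound under a one-sided moment condition.
\end{abstract}

\section{Introduction}

In many classification problems, examples of one class can be confirmed and examples of the other cannot.
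The training data then consist of a positive sample and an unlabeled sample, and the task is called positive-unlabeled (PU) learning \citep{denis2005,elkan2008}.
Unlabeled samples are often very large, so memory is a central concern in the design of PU algorithms.

The convex kernel methods of \citet{du2015} operate on a Gram matrix, and \citet{kiryo2017} turned to stochastic optimization for large datasets.
\citet{kwon2019} derived a closed-form classifier from a weighted maximum mean discrepancy (WMMD).
It depends on the data only through two kernel means, and it ran on datasets for which the convex methods exhausted the memory.
For a small ball in a reproducing kernel Hilbert space (RKHS), they proved an estimation error bound of order $n^{-1/2}$, where $n$ is the smaller sample size.

When the classes are separable, a faster rate is available.
\citet{liu2002} obtained a rate of nearly $n^{-1}$, the same as in supervised learning, and \citet{mansouri2025} proved nearly matching lower bounds.
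In terms of sample size, therefore, the missing negative labels cost almost nothing.
However, the rule of \citet{liu2002} searches over hypotheses with both samples in storage.
A supervised learner does not have to choose between a fast rate and a small memory, because the perceptron provides both.
This raises the question of whether a better PU algorithm could provide both as well.

In this paper we show that none can, and we determine the trade-off.
Our contributions are the following.
\begin{itemize}
\item We prove that a PU learner with error $\eps$, $S$ bits and $q$ passes needs either nearly $R^2/\eps^2$ points in \emph{each} sample, or $qS$ of nearly $R^4/\eps$ (Theorem \ref{thm:lower}).
A supervised learner needs only $R^2/\eps$ points and about $R^2$ bits.
\item We deduce the optimal error as a function of the sample sizes, the margin and the memory (Theorem \ref{thm:rate}).
One of two simple one-pass algorithms always attains it (Proposition \ref{prop:upper}).
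The lower bound also extends to random label noise (Corollary \ref{cor:rcn}).
\item We develop two tools: a memory lower bound for any number of passes (Theorem \ref{thm:general}), and a one-sided moment inequality for Gaussian projections that makes it applicable to large-margin problems (Proposition \ref{prop:moment}).
\end{itemize}

\section{Preliminaries}

This section fixes the statistical model and the model of computation.

\subsection{Problem settings of PU learning}

Let $(X,Y)$ take values in $\mathcal X\times\{\pm1\}$, with a known class-prior $\pi_+=P(Y=1)\in(0,1)$ that we regard as a constant.
We observe $\np$ draws $x_i^{\rm p}$ from $P_{X\mid Y=1}$ and $\nun$ draws $x_i^{\rm u}$ from $P_X$, all independent.
Write
\[
n=\min(\np,\nun),\qquad N=\np+\nun .
\]
The error of a classifier $h$ is $\err(h)=P(h(X)\ne Y)$.

Let $k$ be a measurable kernel with $k(x,x)\le1$ and a separable RKHS $\mathcal H_k$.
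A distribution is \emph{$R$-separable} if some $f^*$ with $\|f^*\|_{\mathcal H_k}\le R$ satisfies $Yf^*(X)\ge1$ almost surely.
Equivalently, the classes have margin $1/R$ in the feature space.

\subsection{Learners with bounded memory}

The two samples are merged into one list, in a pattern that the learner chooses in advance.
A \emph{$q$-pass learner with $S$ bits} reads this list $q$ times in the same order and keeps a state in $\{0,1\}^S$, where $q,S\ge1$.
Each new state is an arbitrary measurable function of the old state, the current point, its position, the pass number, and a read-only random string.
The output classifier is an arbitrary function of the final state and the random string.
The learner knows $k$, $R$ and $\pi_+$.
Computation within a step is unrestricted, and the classifier need not belong to $\mathcal H_k$.

For each kernel, consider the minimax expected error of these learners over the $R$-separable distributions with class-prior $\pi_+$.
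We denote its supremum over kernels by $\mathcal E(R,\np,\nun,S,q)$.

\section{Kernel mean updates and upper bounds}

In this section we describe the two algorithms that turn out to be optimal.
Both are assembled from known ingredients.

\subsection{Relation between the WMMD classifier and the perceptron}

For a feature map $\varphi$, the WMMD classifier is the sign of $\ip{w}{\varphi(x)}$, where $w$ is the empirical version of
\begin{equation}\label{eq:wmmd}
\pi_+\E[\varphi(X)\mid Y=1]-\tfrac12\E[\varphi(X)].
\end{equation}
Let $h_w$ predict $+1$ exactly when $\ip{w}{\varphi(x)}>0$.
The expected perceptron update can also be written without negative data:
\begin{equation}\label{eq:update}
\E\big[Y\varphi(X)\one\{h_w(X)\ne Y\}\big]
=\pi_+\E[\varphi(X)\mid Y=1]-\E\big[\varphi(X)\one\{h_w(X)=1\}\big].
\end{equation}
If $h_w$ is replaced by a fair coin, \eqref{eq:update} becomes \eqref{eq:wmmd}.
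The WMMD classifier is thus the first step of a PU perceptron, whose stochastic form is
\begin{equation}\label{eq:perc}
w_0=0,\qquad w_i=w_{i-1}+B_i\varphi(x_i^{\rm p})-\one\{h_{w_{i-1}}(x_i^{\rm u})=1\}\varphi(x_i^{\rm u}).
\end{equation}
Here the $B_i$ are independent Bernoulli variables with mean $\pi_+$.

\subsection{Error bounds for one pass}

We take $\varphi$ to be a rounded random projection of $k(\cdot,x)$ to $O(R^2\log n)$ dimensions, and call $\varphi(x)$ the \emph{sketch} of $x$.
The first algorithm runs \eqref{eq:perc}.
The second stores as many sketches as fit and applies the rule of \citet{liu2002}.
The following bounds are proved in Appendix \ref{app:upper}.

\begin{proposition}[Upper bounds]\label{prop:upper}
There is a constant $C=C(\pi_+)$ such that, if $n\ge2$, $1\le R^2\le n$ and $S\ge CR^2\log^2n$, then
\[
\mathcal E(R,\np,\nun,S,1)\le C\min\Big\{\frac R{\sqrt n},\ \frac{R^2\log^2n}{n}+\frac{R^4\log^4n}{S}\Big\}.
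\]
Given $n$ labeled draws of $(X,Y)$ instead, one pass with $CR^2\log^2n$ bits gives expected error at most $CR^2/n$.
\end{proposition}

\section{The optimal trade-off between memory and sample size}

We now state the lower bound and its consequences, followed by the two tools used to prove it.

\subsection{Lower bound and optimal error}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\pi_+,\delta\in(0,1)$ and $\kappa\ge2$.
For all sufficiently small $\eps>0$ and all $R\ge\eps^{-\delta}$, the conditions
\[
\min(\np,\nun)\le R^2\eps^{-2+\delta},\qquad qS\le R^4\eps^{-1+\delta},\qquad \np+\nun\le R^2\eps^{-\kappa}
\]
imply $\mathcal E(R,\np,\nun,S,q)\ge\eps$.
More precisely, for the Gaussian kernel of any given bandwidth, every such learner has expected error greater than $\eps$ on some $R$-separable distribution with class-prior $\pi_+$ in dimension at most $R^2$.
\end{theorem}

The exponent $\kappa$ is arbitrary.
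Hence no fixed polynomial amount of unlabeled data makes up for a shortage of positive data, and the same holds with the roles reversed.
Combining Theorem \ref{thm:lower} with Proposition \ref{prop:upper} gives the optimal error.

\begin{theorem}[Optimal error]\label{thm:rate}
Fix $\pi_+,\alpha\in(0,1)$ and $\alpha'>\alpha$.
Let $n\to\infty$ with $R^2=n^{\alpha}$, $S=\lfloor n^{\alpha'}\rfloor$, $N=n^{O(1)}$ and $q=n^{o(1)}$. Then
\[
\mathcal E(R,\np,\nun,S,q)=n^{o(1)}\min\Big\{\frac R{\sqrt n},\ \frac{R^2}n+\frac{R^4}S\Big\}.
\]
\end{theorem}

There are three regimes, shown below without subpolynomial factors.
\begin{center}
\begin{tabular}{lccc}
\hline
Memory in bits & $R^2\ll S\le R^3\sqrt n$ & $R^3\sqrt n\le S\le R^2n$ & $S\ge R^2n$\\
\hline
Optimal PU error & $R/\sqrt n$ & $R^4/S$ & $R^2/n$\\
Supervised perceptron & $R^2/n$ & $R^2/n$ & $R^2/n$\\
\hline
\end{tabular}
\end{center}
In the first regime, memory beyond a single weight vector does not improve the exponent.
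In the second, observations beyond those that can be stored do not improve it.

PU data can be converted into examples with symmetric label noise, which gives the following consequence.
Both theorems and the corollary are proved in Appendix \ref{app:main}.

\begin{corollary}[Random classification noise]\label{cor:rcn}
Fix $\delta\in(0,1)$, let $\eps$ be sufficiently small, and let $R\ge\eps^{-\delta}$.
Suppose that a learner with $qS\le R^4\eps^{-1+\delta}$ reads at most $R^2\eps^{-2+\delta}$ labeled examples, each label being flipped independently with probability $1/3$.
Then its expected error on clean labels exceeds $2\eps/3$ for some distribution that is $R$-separable for the Gaussian kernel.
\end{corollary}

\subsection{A memory bound for any number of passes}

Let $\mu$ be a probability measure on a finite set $\Theta$, and let $\gamma$ be a probability measure on the observation space.
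For $i\le N$ and $\theta\in\Theta$, let $\psi_i(\theta,\cdot)$ be a density with respect to $\gamma$ with values in $[0,2]$.
Under $\PP$, draw $\theta\sim\mu$, and then draw $x_1,\dots,x_N$ independently from these densities.

\begin{theorem}[General memory bound]\label{thm:general}
Let $K\ge16$ and $e^{\lambda/4}\ge2(N+1)$.
Suppose that for every $i$ and every probability measure $\nu\le e^{5\lambda}\mu$,
\begin{equation}\label{eq:cond}
\big\|\E_{\theta\sim\nu}\psi_i(\theta,\cdot)\big\|_{L^K(\gamma)}\le e^{\lambda/(4N)}.
\end{equation}
Let $V$ be the final state of a deterministic $q$-pass algorithm with $S$ bits, where $qS\le K\lambda/12$.
For any sets $E_v\subseteq\Theta$ with $\mu(E_v)\le e^{-2\lambda}$,
\[
\PP(\theta\in E_V)\le5qN^2e^{-\lambda}.
\]
\end{theorem}

The proof is in Appendix \ref{app:general}.
As an illustration, for parities on $d$ bits, Parseval's identity gives \eqref{eq:cond} with $K=\lambda=d/20$ and $N\le e^{\lambda/5}$, for large $d$.
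Learning parities therefore needs $qS=\Omega(d^2)$ or exponentially many samples.

\subsection{A one-sided inequality for Gaussian projections}

From now on, $\mu$ is uniform on $\{\pm1\}^D$, $\gamma=N(0,I_D)$, and $Z\sim N(0,1)$.
The hard distributions reweight $\gamma$ along $z=\ip{\theta}{x}/\sqrt D$.
The positive class occupies roughly $|z|\le t$, and the negative class lies just beyond $t$, where $e^{-t^2/2}\approx\eps$.

Extractor-based memory bounds require $\E_\nu\psi$ to be \emph{close} to one outside an extremely rare set of observations.
This fails here.
If $\nu$ fixes $\lambda$ coordinates of $\theta$, then with probability $\exp(-O(t^2D/\lambda))$ an observation shifts the mean of $z$ by $2t$.
That event is far too likely to yield a bound quadratic in $D$.
Condition \eqref{eq:cond}, however, limits only the \emph{upper} tail of $\E_\nu\psi$.
We perturb the densities slightly so that no shift can noticeably raise the likelihood.

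Fix constants $C_1,C_2,\dots$.
A \emph{$t$-cutoff} is a smooth $h:\mathbb R\to[0,1]$ that equals one on $[-t,t]$, vanishes outside $[-t-1,t+1]$, and satisfies $|h^{(j)}|\le C_jt^j$ for all $j\ge1$.

\begin{proposition}[One-sided moment inequality]\label{prop:moment}
For every even $m\ge2$ there is $C\ge1$ such that the following holds for all large $t$, with $\eta=Ct^me^{-t^2/2}$.
Every $t$-cutoff $h$ has a smooth correction $g$, supported in $[-1,1]$ with $|g|\le\eta$, such that $\psi=h+g$ is nonnegative and $\E\psi(Z)=1$.
Moreover, let $\rho\ge1$, $\lambda=D/(500\rho^4)\ge1$ and $K=\lambda/\eta$.
Then every probability measure $\nu\le e^{5\lambda}\mu$ satisfies
\[
\Big\|\E_{\theta\sim\nu}\,\psi\big(\ip{\theta}{\cdot}/\sqrt D\big)\Big\|_{L^K(\gamma)}\le1+Ct^{m+3}\rho^{-m}+3e^{-\lambda}.
\]
\end{proposition}

The proof is in Appendix \ref{app:moment}.
With $\rho$ a small power of $1/\eps$, Theorem \ref{thm:general} applies up to memory $K\lambda\approx D^2/\eps$.

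The corrected positive and unlabeled densities need not form a valid PU pair.
Making them compatible changes one of them by a relative amount $O(\eta)$.
This is affordable as long as $n\eta^2\ll\lambda$, which is the source of the sample threshold $R^2/\eps^2$.

\section{Related work}

\textbf{Rates in PU learning:}
\citet{niu2016} compared PU and supervised learning through upper bounds on the estimation error, and \citet{kwon2019} sharpened bounds of this kind.
\citet{liu2002} and \citet{mansouri2025} studied sample complexity with unrestricted resources.
To our knowledge, no memory separation between PU and supervised learning was known.
Recursion \eqref{eq:perc} is a noise-tolerant perceptron in the tradition of \citet{bylander1994} and \citet{blum1998}, and the sketch follows \citet{arriaga2006}.

\medskip\noindent\textbf{Gaps under label noise:}
The closest hardness result is that of \citet{diakonikolas2023} for margin halfspaces with random classification noise.
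They proved statistical query and low-degree lower bounds corresponding to about $R^{1/2}/\eps^2$ samples.
Our instance shares their use of a halfspace of mass about $\eps$, and it uses moment matching along a hidden direction \citep{diakonikolas2017}.
Corollary \ref{cor:rcn} restricts memory rather than the form of the algorithm, and it reaches $R^2/\eps^2$.

\medskip\noindent\textbf{Memory and sample size:}
Following a conjecture of \citet{steinhardt2016}, \citet{raz2016} proved that parity learning needs quadratic memory or exponentially many samples.
The high-moment potential in our proof comes from \citet{raz2017} and the extractor framework of \citet{garg2018}.
Scaling its exponent by the inverse signal strength is due to \citet{garg2021}; see \citet{lpn2027} for recent work on noisy parity.
\citet{garg2019} treated two passes, and \citet{lyu2023} any constant number.
From them we take the idea of running the passes side by side as one program.
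We measure all likelihoods against a fixed null distribution, and Theorem \ref{thm:general} then loses only a factor $q$.

Quadratic memory bounds for continuous problems are known for high-precision regression \citep{sharan2019,openai2026} and for finding a separator of an adversarial stream \citep{dagan2019}.
These results do not cover the statistical learning of large-margin classifiers.

\medskip\noindent\textbf{One-sided inequalities:}
The failure of two-sided bounds for real inner products is familiar from the Gap-Hamming problem \citep{chakrabarti2012}.
We need a one-sided bound whose error is an arbitrarily high power of $\eps$.
The decomposition that provides it (Lemma \ref{lem:decomp}) is in the spirit of \citet{goos2016} and \citet{eldan2020}.

\section{Concluding remarks}

On separable data, PU and supervised learning have essentially the same sample complexity but very different memory requirements.
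The $n^{-1/2}$ rate of methods that only update kernel means cannot be improved by another algorithm of comparable memory.

The result has some limits.
It is a worst-case statement in which $R$ is at least a small power of $1/\eps$, and it leaves subpolynomial factors undetermined.
The passes use a common order, so reshuffling and random access are not covered.
The algorithm that attains the fast rate is not known to run in polynomial time.
We also do not know whether polynomially many passes can replace memory at the rate that the product $qS$ allows.

\appendix

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

\begin{proof}
[Step 1] We construct the sketch.
Let $(e_l)$ be an orthonormal basis of $\mathcal H_k$, and let $g_{jl}$ be independent standard normal variables from the random string.
Put
\[
\Gamma f=d^{-1/2}\Big(\sum_lg_{jl}\ip{f}{e_l}\Big)_{j\le d},\qquad d=\lceil C'R^2\log n\rceil .
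\]
By chi-square concentration and polarization, for each $x$ the inequalities
\[
\|\Gamma f^*\|\le2R,\qquad\|\Gamma k(\cdot,x)\|\le2,\qquad|\ip{\Gamma f^*}{\Gamma k(\cdot,x)}-f^*(x)|\le\tfrac14
\]
hold with probability at least $1-n^{-2}$ when $C'$ is large enough.
Obtain $\varphi(x)$ by rounding each coordinate of $\Gamma k(\cdot,x)$ toward zero to a multiple of $1/(8R\sqrt d)$, and set $\varphi(x)=0$ if the second inequality fails.
A signed sum of at most $2n$ sketches takes $S_0=O(R^2\log^2n)$ bits.

Write $w^*=\Gamma f^*$.
With probability $1-O(1/n)$, we have $\|w^*\|\le2R$, and the test point and the at most $2n$ training points used below satisfy
\begin{equation}\label{eq:margin}
\|\varphi(X)\|\le2,\qquad Y\ip{w^*}{\varphi(X)}\ge\tfrac12 .
\end{equation}
This forces $\|w^*\|\ge1/4$.
For the analysis, condition on a $\Gamma$ with $1/4\le\|w^*\|\le2R$, and replace any violating sketch by $Yw^*/(2\|w^*\|^2)$.
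At a cost of $O(1/n)$ in expected error, we may thus assume \eqref{eq:margin} almost surely.

[Step 2] The increments in \eqref{eq:perc} have norm at most $4$, and their conditional mean is \eqref{eq:update}.
That mean has a nonpositive inner product with $w_{i-1}$, so $\E\|w_n\|^2\le16n$.
Its inner product with $w^*$ is at least $\err(h_{w_{i-1}})/2$. Hence
\[
\tfrac12\sum_{i=0}^{n-1}\E\,\err(h_{w_i})\le\E\ip{w^*}{w_n}\le8R\sqrt n .
\]
Stopping at a uniformly random time gives error at most $16R/\sqrt n$ with $S_0$ bits.
On labeled data, the usual perceptron makes at most $64R^2$ mistakes by \eqref{eq:margin}, and random stopping gives error at most $64R^2/n$.

[Step 3] We use Theorem 1 of \citet{liu2002}, also proved by \citet{mansouri2025}.
It concerns a realizable class of VC dimension $d$, and the rule that accepts all observed positives and as few unlabeled points as possible.
With $O((d\log(1/\eps)+\log(1/\delta))/\eps)$ points of each kind, this rule has error at most $\eps$ with probability at least $1-\delta$.
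Store $n'=\min(n,\lfloor S/(2S_0)\rfloor)$ sketches of each kind, and apply the rule to halfspaces in $\mathbb R^d$.
The expected error is $O(d\log n/n')$, which gives the remaining bound.
\end{proof}

\section{Proof of Theorem \ref{thm:general}: the general memory bound}\label{app:general}

\begin{proof}
Write $\PP_\theta$ for the law of the observations given $\theta$, and $\E_0$ for expectation under $\gamma^N$.

[Step 1] Consider any deterministic one-pass program with finitely many states that reads $x_{a+1},\dots,x_N$ from a fixed initial state $V_a$.
Let $V_i$ be its state after $x_i$, and put $u_i(v)=\gamma^N(V_i=v)$.
States with $u_i(v)=0$ are null under every $\PP_\theta$, and we ignore them.
For $i=a,\dots,N$, define recursively
\begin{align*}
r_i(v,\theta)&=\PP_\theta\big(V_i=v,\ \theta\notin A_l(V_l)\text{ for }a\le l<i\big)\big/u_i(v),\\
A_i(v)&=\{\theta:r_i(v,\theta)>e^\lambda\}.
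\end{align*}
We say that there is an \emph{alarm} at time $i$ if $\theta\in A_i(V_i)$.
Put $r_i^\circ=r_i\one\{r_i\le e^\lambda\}$.
Then $r_a=1$, and
\begin{equation}\label{eq:rec}
r_i(V_i,\theta)=\E_0\big[r^\circ_{i-1}(V_{i-1},\theta)\,\psi_i(\theta,x_i)\mid V_i\big].
\end{equation}
In particular $r_i\le2e^\lambda$, and therefore
\begin{align}
\PP_\theta(V_i=v,\text{ no alarm up to time }i)&\le e^\lambda u_i(v),\label{eq:noalarm}\\
\PP_\theta(V_i=v,\text{ first alarm at time }i)&\le2e^\lambda u_i(v)\one\{\theta\in A_i(v)\}.\label{eq:alarm}
\end{align}

[Step 2] We claim that for every time $b$ and state $v$,
\begin{equation}\label{eq:dich}
\mu(A_b(v))<e^{-4\lambda}\quad\text{or}\quad u_b(v)\le e^{-K\lambda/2}.
\end{equation}
Suppose that $A=A_b(v)$ has $\mu(A)\ge e^{-4\lambda}$.
Let $M_i$ and $M_i^\circ$ be the averages of $r_i(V_i,\theta)$ and $r_i^\circ(V_i,\theta)$ over $\theta\sim\mu(\cdot\mid A)$.
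By \eqref{eq:rec} and Jensen's inequality,
\[
\E_0M_i^K\le\E_0\Big[\big(M^\circ_{i-1}\,\E_{\theta\sim\nu}\psi_i(\theta,x_i)\big)^K\Big],
\]
where $\nu$ is the probability measure proportional to $r^\circ_{i-1}(V_{i-1},\cdot)\one_A\,\mu$, chosen arbitrarily if $M^\circ_{i-1}=0$.
When $M_{i-1}^\circ<1$, the integrand is at most $2^K$.
Otherwise $\nu\le e^{5\lambda}\mu$, and \eqref{eq:cond} applies because $x_i$ is independent of $V_{i-1}$ under $\gamma^N$.
Thus
\[
\E_0M_i^K\le e^{K\lambda/(4N)}\,\E_0M_{i-1}^K+2^K .
\]
Since $M_a=1$, we obtain $\E_0M_b^K\le(N+1)2^Ke^{K\lambda/4}\le e^{K\lambda/2}$.
On the event $V_b=v$ we have $M_b>e^\lambda$, so Markov's inequality proves \eqref{eq:dich}.

[Step 3] Now consider the $q$-pass algorithm.
Let $V_i^l$ be its state after position $i$ of pass $l$, so that $V_0^{l+1}=V_N^l$.
For $j\le q$ and $0\le a<N$, let \emph{program $(j,a)$} read $x_{a+1},\dots,x_N$ once, applying the transition rules of passes $1,\dots,j$ to a vector of $j$ states.
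Step 1 defines its alarm sets separately for each fixed initial vector.
In a run of the algorithm, we use the sets belonging to the realized vector $(V_a^1,\dots,V_a^j)$.

Suppose that some program has an alarm.
Let $(j,a)$ be the lexicographically first such program, and let $b>a$ be the time of its first alarm.
We bound the probability of each triple $(j,a,b)$.

Fix a possible value $\mathbf v=(v_0^l,v_a^l,v_b^l)_{l\le j}$ of the corresponding states.
By induction on the passes, the run has this value exactly when
\[
(x_1,\dots,x_a)\in B_1,\qquad(x_{a+1},\dots,x_b)\in B_2,\qquad(x_{b+1},\dots,x_N)\in B_3,
\]
where
\begin{itemize}
\item $B_1$ consists of the segments that take program $(j,0)$ from $(v_0^l)_{l\le j}$ to $(v_a^l)_{l\le j}$;
\item $B_2$ consists of those that take program $(j,a)$ from $(v_a^l)_{l\le j}$ to $(v_b^l)_{l\le j}$;
\item $B_3$ consists of those that take program $(j-1,b)$ from $(v_b^l)_{l<j}$ to $(v_0^{l+1})_{l<j}$.
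\end{itemize}
The first condition is vacuous if $a=0$, and the third is vacuous if $j=1$ or $b=N$.
Let $p_1,p_2,p_3$ be the probabilities of these sets under $\gamma^N$.
The product sets partition the observation sequences, so $\sum_{\mathbf v}p_1p_2p_3=1$.

By the choice of $(j,a)$, there is no alarm on the first or third segment whenever its condition is not vacuous.
Given $\mathbf v$ and $\theta$, each of the three alarm conditions depends only on its own segment.
The segments are independent under $\PP_\theta$.
By \eqref{eq:noalarm} and \eqref{eq:alarm}, the $\PP_\theta$-probability of $(j,a,b)$ together with $\mathbf v$ is therefore at most
\[
2e^{3\lambda}\,p_1p_2p_3\,\one\{\theta\in A_{\mathbf v}\},
\]
where $A_{\mathbf v}$ is the alarm set of the middle program at time $b$.

By \eqref{eq:dich}, either $\mu(A_{\mathbf v})<e^{-4\lambda}$ or $p_2\le e^{-K\lambda/2}$.
There are at most $2^{3qS}\le e^{K\lambda/4}$ values of $\mathbf v$.
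Averaging over $\theta$ and summing over $\mathbf v$ gives at most
\[
2e^{3\lambda}\big(e^{-4\lambda}+e^{-K\lambda/4}\big)\le4e^{-\lambda}.
\]
There are at most $qN^2$ triples, so the probability of any alarm is at most $4qN^2e^{-\lambda}$.

[Step 4] The vector $(V_N^1,\dots,V_N^q)$ determines the initial and final states of program $(q,0)$.
By \eqref{eq:noalarm}, the $\PP_\theta$-probability that it takes a given value with no alarm is at most $e^\lambda$ times the $\gamma^N$-probability of that value.
Hence $\PP(\theta\in E_V,\text{ no alarm})\le e^\lambda\max_v\mu(E_v)\le e^{-\lambda}$.
Adding the bound of Step 3 completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:moment}: the one-sided inequality}\label{app:moment}

We first split $\nu$ into subgaussian pieces.
We then show that each piece has nearly Gaussian projections, up to a shift.
Finally we construct a correction for which every shift is harmless.

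\subsection{Three lemmas}

\begin{lemma}[Subgaussian decomposition]\label{lem:decomp}
Every probability measure $\nu\le e^{5\lambda}\mu$ is the sum of a measure of mass less than $e^{-\lambda}$ and a finite nonnegative combination of probability measures $\nu_j$ with the following property.
There is $w_j\in\mathbb R^D$ with $\|w_j\|^2\le48\lambda$ such that
\begin{equation}\label{eq:subg}
\E_{\theta\sim\nu_j}e^{\ip{u}{\theta-w_j}}\le e^{\|u\|^2}\qquad\text{for all }u\in\mathbb R^D.
\end{equation}
\end{lemma}

\begin{proof}
Start with $\nu'=\nu$.
While $\nu'$ has mass at least $e^{-\lambda}$, let $w$ maximize
\[
\Phi(w)=\int e^{-\|\theta-w\|^2/4}\,d\nu'(\theta).
\]
Since $\|\theta\|^2=D$ and $\E_\mu e^{\ip{\theta}{w}/2}\le e^{\|w\|^2/8}$, we have
\[
e^{-D/4-\lambda}\le\Phi(0)\le\Phi(w)\le e^{-D/4+5\lambda-\|w\|^2/8}.
\]
Thus $\|w\|^2\le48\lambda$.
Take the normalization of $e^{-\|\theta-w\|^2/4}\nu'$ as the next piece.
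For this piece, \eqref{eq:subg} is exactly the inequality $\Phi(w+2u)\le\Phi(w)$.
Subtract $e^{-\|\theta-w\|^2/4}\nu'$ from $\nu'$ and repeat.
Each step removes mass at least $e^{-D/4-\lambda}$, so the process ends.
\end{proof}

Call a bounded real random variable $W$ \emph{$\rho$-regular} if
\[
\E e^{\zeta W-\zeta^2/2}=\sum_{j\ge0}a_j\zeta^j\qquad\text{with }|a_j|\le e^2\rho^{-j}\text{ for all }j.
\]
Note that $a_0=1$.

\begin{lemma}[Projections of one piece]\label{lem:proj}
Let $\rho\ge1$ and $\lambda=D/(500\rho^4)\ge1$.
Let $\theta$ follow one of the pieces in Lemma \ref{lem:decomp}, with center $w$.
For all $x$ outside a set of $\gamma$-measure at most $e^{-2\lambda}$, the variable $\ip{\theta-w}{x}/\sqrt D$ is $\rho$-regular.
\end{lemma}

\begin{proof}
Put $\xi=\theta-w$. Then $\big|\|\xi\|^2/D-1\big|\le3\sqrt{48\lambda/D}\le\rho^{-2}$.
Define the entire function
\[
F_x(\zeta)=\E_\xi\exp\big(\zeta\ip{\xi}{x}/\sqrt D-\zeta^2/2\big).
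\]
Let $r=\lceil\lambda\rceil\le D/(8\rho^4)$ and $|\zeta|=\rho$.
Take independent copies $\xi_1,\dots,\xi_{2r}$ of $\xi$.
Set $\zeta_j=\zeta$ for $j\le r$ and $\zeta_j=\bar\zeta$ for $j>r$.
Integrating over $x\sim\gamma$ gives
\begin{align*}
\E_x|F_x(\zeta)|^{2r}
&=\E\exp\Big(\sum_j\frac{\zeta_j^2}2\Big(\frac{\|\xi_j\|^2}D-1\Big)+\frac1D\sum_{i<j}\zeta_i\zeta_j\ip{\xi_i}{\xi_j}\Big)\\
&\le e^r\,\E\exp\Big(\frac1D\sum_{i<j}{\rm Re}(\zeta_i\zeta_j)\ip{\xi_i}{\xi_j}\Big).
\end{align*}
The last exponent is affine in each $\xi_j$.
By \eqref{eq:subg}, replacing the $\xi_j$ one at a time by independent $N(0,2I_D)$ vectors can only increase the expectation.

Let $B$ be the symmetric matrix with zero diagonal and off-diagonal entries $2\,{\rm Re}(\zeta_i\zeta_j)/D$.
Its Frobenius norm is at most $4r\rho^2/D\le1/2$.
Using ${\rm tr}\,B=0$ and $-\log(1-y)\le y+y^2$ for $|y|\le1/2$, the Gaussian expectation is
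\[
\det(I-B)^{-D/2}\le\exp\big(D\|B\|_F^2/2\big)\le\exp(8r^2\rho^4/D)\le e^r.
\]
Hence $F_x(\zeta)$ has $L^{2r}(\gamma)$ norm at most $e$.
By Minkowski's inequality, so does the average of $|F_x|$ over the circle $|\zeta|=\rho$.
That average exceeds $e^2$ with probability at most $e^{-2r}$.
When it does not, Cauchy's formula gives $|a_j|\le e^2\rho^{-j}$.
\end{proof}

\begin{lemma}[Correction]\label{lem:corr}
Let $m\ge2$ be even, let $t$ be large, and let $h$ be a $t$-cutoff.
There is a smooth $g$ supported in $[-1,1]$, with $|g|\le Ct^me^{-t^2/2}$, such that $\psi=h+g$ is nonnegative, $\E\psi(Z)=1$, and
\[
\E\psi(s+W)\le1+Ct^{m+3}\rho^{-m}
\]
for all $s\in\mathbb R$, all $\rho\ge1$ and all $\rho$-regular $W$.
Here $C$ depends only on $m$ and the constants $C_j$.
\end{lemma}

\begin{proof}
[Step 1] We construct $g$.
Let $\phi$ be the standard normal density. For bounded $f$, put
\[
Tf(s)=e^{-s^2/2}\int f(z)e^{sz}\phi(z)\,dz .
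\]
This function is entire and equals $\E f(s+Z)$ for real $s$.
Fix a smooth probability density $b$ supported in $[-1,1]$, and put $\Omega(s)=e^{-s^2/2}\int b(z)e^{sz}dz$.
For real $s$ and $i\le m$,
\begin{equation}\label{eq:omega}
0<\Omega(s)\le e^{|s|-s^2/2},\qquad|\Omega^{(i)}(s)|\le C(1+|s|)^i\,\Omega(s).
\end{equation}
On the complex disc $|s|\le2/t$, we have $|\Omega|\ge1/2$ for large $t$, and
\[
|T(1-h)(s)|\le2\int_{|z|>t}e^{2|z|/t}\phi(z)\,dz\le2e^2e^{-t^2/2}.
\]
Put $A=16e^2e^{-t^2/2}$.
Then $J=T(1-h)/\Omega=\sum_lJ_ls^l$ has real coefficients with $|J_l|\le(A/4)(t/2)^l$.
Define
\[
p(s)=\sum_{l<m}J_ls^l-A(ts)^m,\qquad g=\frac{p(-d/dz)\,b}{\phi}.
\]
The function $g$ and its first $m+2$ derivatives are bounded by $Ct^me^{-t^2/2}$.
Since $h=1$ on $[-1,1]$, we have $\psi\ge0$ for large $t$.
Integration by parts gives $Tg=p\,\Omega$, and hence $T\psi=1+(p-J)\Omega$ on the disc.
In particular $\E\psi(Z)=T\psi(0)=1$.

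[Step 2] We expand $\E f(s+W)$ for $f\in\{\psi,g\}$.
For every real $\omega$,
\[
\Big|\E e^{i\omega W}-e^{-\omega^2/2}\sum_{j<m}a_j(i\omega)^j\Big|\le C(|\omega|/\rho)^m.
\]
For $|\omega|\le\rho/2$, this follows by summing the tail of the series.
For $|\omega|>\rho/2$, each term on the left is bounded separately by a constant times $(|\omega|/\rho)^m$.
The Fourier transform of $f$ satisfies
\[
\int|\hat f(\omega)||\omega|^md\omega\le C\big(\|f^{(m)}\|_1+\|f^{(m+2)}\|_1\big)\le Ct^{m+3}.
\]
Fourier inversion therefore gives, for all real $s$,
\begin{equation}\label{eq:expand}
\Big|\E f(s+W)-\sum_{j<m}a_j(Tf)^{(j)}(s)\Big|\le Ct^{m+3}\rho^{-m}.
\end{equation}

[Step 3] Fix a real $s$.
If $|s|\le1/t$, put $Q=p-J$ and apply \eqref{eq:expand} to $\psi$.
If $|s|>1/t$, put $Q=p$, use $\psi\le1+g$, and apply \eqref{eq:expand} to $g$.
In both cases,
\[
\E\psi(s+W)\le1+\sum_{j<m}a_j(Q\Omega)^{(j)}(s)+Ct^{m+3}\rho^{-m}.
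\]
The function $Q(s)+A(ts)^m$ equals $-\sum_{l\ge m}J_ls^l$ in the first case and $\sum_{l<m}J_ls^l$ in the second.
Every index $l$ that occurs satisfies $|ts|^l\le|ts|^m$.
The bound on $J_l$ therefore gives
\[
Q(s)\le-\tfrac12At^ms^m,\qquad|Q^{(i)}(s)|\le CAt^m|s|^{m-i}\quad(i<m).
\]
Put $y=(1+s^2)/\rho$. By Leibniz's rule and \eqref{eq:omega}, followed by Young's inequality,
\[
\sum_{j<m}a_j(Q\Omega)^{(j)}(s)\le At^m\Omega(s)\Big(-\frac{s^m}2+C\sum_{j=1}^{m-1}|s|^{m-j}y^j\Big)\le C'At^m\Omega(s)\,y^m .
\]
Since $\Omega(s)(1+s^2)^m$ is bounded, the right-hand side is at most $C''t^m\rho^{-m}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:moment}}

\begin{proof}
Take $g$ from Lemma \ref{lem:corr}, put $\tau=Ct^{m+3}\rho^{-m}$, and decompose $\nu$ by Lemma \ref{lem:decomp}.
For a piece with center $w$, write
\[
\ip{\theta}{x}/\sqrt D=s+W,\qquad s=\ip{w}{x}/\sqrt D .
\]
By Lemmas \ref{lem:proj} and \ref{lem:corr}, the mean of $\psi$ over the piece is at most $1+\tau$ for $x$ outside a set of measure $e^{-2\lambda}$.
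It is at most $1+\eta$ for every $x$.
Since $\eta K=\lambda$, its $K$-th moment is at most
\[
(1+\tau)^K+e^{-2\lambda}e^{\eta K}\le(1+\tau+e^{-\lambda})^K.
\]
The remainder of the decomposition contributes at most $2e^{-\lambda}$ pointwise.
Minkowski's inequality completes the proof.
\end{proof}

\section{Proofs of the lower bounds}\label{app:main}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Asymptotic statements refer to $\eps\to0$ and are uniform in $R\ge\eps^{-\delta}$.

[Step 1] We choose the parameters.
Fix an even $m\ge10(\kappa+2)/\delta$, and set
\[
e^{-t^2/2}=\eps\log(1/\eps),\qquad\rho=\eps^{-\delta/10},\qquad D=\Big\lfloor\frac{R^2}{1250\,t^2}\Big\rfloor .
\]
The quantities in Proposition \ref{prop:moment} then satisfy
\[
\eta=\eps^{1+o(1)},\qquad\lambda=R^2\eps^{2\delta/5+o(1)}\ge\eps^{-\delta},\qquad K\lambda=R^4\eps^{-1+4\delta/5+o(1)}.
\]
Hence $qS\le K\lambda/12$ and $n\eta^2=o(\lambda)$, and $q$, $N$, $1/\eps$ are bounded by fixed powers of $\lambda$.
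The bound in Proposition \ref{prop:moment} is at most $1+\eps^{\kappa+1}\le e^{\lambda/(4N)}$.

[Step 2] We define the densities.
By rescaling fixed smooth functions, choose $h_+,h_-:\mathbb R\to[0,1]$ as follows.
The function $h_+$ equals one on $[-t,t]$ and vanishes for $|z|\ge t+1/t$.
The function $h_-$ is a bump of height one supported in $[t+2/t,t+3/t]$.
Both $h_+$ and $h_++h_-$ are $t$-cutoffs.
Let $\psi^{\rm p}$ and $\psi^{\rm u}$ be their corrected versions from Proposition \ref{prop:moment}.
Put $\beta=\E h_-(Z)$.
This is of order $e^{-t^2/2}/t$, so $\eps=o(\beta)$, $\beta\le\eta$, and $P(|Z|>t)=O(\beta)$.

Define $\tilde\psi^{\rm p}$ and $\tilde\psi^{\rm u}$ by the mixture identity
\[
\tilde\psi^{\rm u}=(1-\beta)\tilde\psi^{\rm p}+h_-,
\]
together with $\tilde\psi^{\rm u}=\psi^{\rm u}$ if $\nun\ge\np$, and $\tilde\psi^{\rm p}=\psi^{\rm p}$ otherwise.
Both are densities with respect to $N(0,1)$, and $\tilde\psi^{\rm p}$ vanishes wherever $h_+$ does.
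For the larger sample, $\tilde\psi=\psi$.
Both corrections are supported where $h_+=1$, so for the smaller sample
\begin{equation}\label{eq:ratio}
|\tilde\psi-\psi|\le O(\eta)\,\psi\qquad\text{pointwise}.
\end{equation}
For $\theta\in\{\pm1\}^D$, write $z=\ip{\theta}{x}/\sqrt D$.
Let $P_\theta$ have class-prior $1-\beta$, with class-conditional densities $\tilde\psi^{\rm p}(z)$ and $h_-(z)/\beta$ with respect to $\gamma$.

[Step 3] We turn $P_\theta$ into an admissible distribution.
Condition the component of $x$ orthogonal to $\theta$ to have norm at most $2\sqrt D$.
This event is independent of $(z,Y)$ and fails with probability at most $e^{-D/2}$.
Afterwards $\|x\|^2\le5D$.
Add a coordinate $x_0$, equal to zero on these points.
Give this distribution weight $\pi_+/(1-\beta)$, and place the remaining weight on the point $(x_0,x)=(\sqrt D,0)$ with label $-1$.
The class-prior is now $\pi_+$.

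After rescaling the inputs, the Gaussian kernel on $\bar x=(x_0,x)$ is $\exp(-\|\bar x-\bar x'\|^2/(2D))$.
Its power series shows that $e^{-\|\bar x\|^2/(2D)}(c+\ip{w}{\bar x}/\sqrt D)$ has squared RKHS norm at most $c^2+\|w\|^2$.
Take
\[
f^*(\bar x)=25t\,e^{-\|\bar x\|^2/(2D)}\Big(t+\frac3{2t}-z-\frac{2t\,x_0}{\sqrt D}\Big).
\]
On the support, the last factor has the sign of the label and absolute value at least $1/(2t)$.
Since $25e^{-5/2}\ge2$, we have $Yf^*\ge1$.
Also $\|f^*\|_{\mathcal H_k}^2\le625t^2(6t^2+D)\le R^2$.
The distribution is therefore $R$-separable.

Suppose that a learner has expected error at most $\eps$ on all these distributions.
The extra negative point does not depend on $\theta$, so its occurrences can be simulated from the random string.
Undoing the conditioning as well, we obtain a learner with the same resources whose expected error on every $P_\theta$ is at most
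\[
\eps/\pi_++(N+1)e^{-D/2}\le\beta/4 .
\]
Average over $\theta\sim\mu$, and fix a random string for which this bound still holds.
Let $E_v$ be the set of $\theta$ for which the classifier of the final state $v$ has error at most $\beta/2$ on $P_\theta$.
If $\tilde\PP$ denotes the joint law of $\theta$ and the data, Markov's inequality gives
\begin{equation}\label{eq:success}
\tilde\PP(\theta\in E_V)\ge1/2 .
\end{equation}

[Step 4] We show that $\mu(E_v)\le e^{-2\lambda}$ for every $v$.
Suppose not, and put $\nu=\mu(\cdot\mid E_v)$.
Let $H\subseteq\mathbb R^D$ be the region classified as negative.
Each $\theta\in E_v$ satisfies
\[
\int_Hh_-(z)\,d\gamma\ge\frac\beta2,\qquad(1-\beta)\int_H\tilde\psi^{\rm p}(z)\,d\gamma\le\frac\beta2 .
\]
Since $(1-\beta)\tilde\psi^{\rm p}\ge1/2$ on $[-t,t]$, the second inequality gives $\gamma(H)\le\beta+P(|Z|>t)=O(\beta)$.

Put $\bar h(x)=\E_{\theta\sim\nu}h_-(z)$, which has mean $\beta$ under $\gamma$.
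For jointly normal standard variables $Z,Z'$ with correlation $c$, the Hermite expansion gives
${\rm Cov}(h_-(Z),h_-(Z'))\le|c|\,{\rm Var}\,h_-(Z)\le|c|\beta$.
Hoeffding's inequality and $\nu\le e^{2\lambda}\mu$ then give
\[
{\rm Var}_\gamma(\bar h)\le\beta\,\E_{\theta,\theta'\sim\nu}\frac{|\ip{\theta}{\theta'}|}D\le\beta\big(\sqrt{6\lambda/D}+2e^{-\lambda}\big)=o(\beta).
\]
By the Cauchy--Schwarz inequality,
\[
\frac\beta2\le\int_H\bar h\,d\gamma\le\beta\gamma(H)+\sqrt{\gamma(H)\,{\rm Var}_\gamma(\bar h)}=o(\beta),
\]
which is a contradiction.

[Step 5] Let $\PP$ be the law in which the two samples have densities $\psi^{\rm p}(z)$ and $\psi^{\rm u}(z)$.
By Proposition \ref{prop:moment} and Steps 1 and 4, Theorem \ref{thm:general} gives $\PP(\theta\in E_V)\le5qN^2e^{-\lambda}$.

The laws $\PP$ and $\tilde\PP$ differ only in the $n$ points of the smaller sample.
By \eqref{eq:ratio}, given $\theta$, each of their likelihood ratios has mean one and second moment $1+O(\eta^2)$.
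The Cauchy--Schwarz inequality yields
\[
\tilde\PP(\theta\in E_V)^2\le e^{O(n\eta^2)}\cdot5qN^2e^{-\lambda}=e^{-\lambda+o(\lambda)}.
\]
This contradicts \eqref{eq:success} for small $\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
The upper bound is Proposition \ref{prop:upper}.

[Step 1] Fix $c>\max\{(1-\alpha)/2,\ \alpha'-2\alpha\}$ and put $\eps=n^{-c}$.
For a small enough $\delta$ and a large enough $\kappa$, the conditions of Theorem \ref{thm:lower} hold for all large $n$.
Hence $\mathcal E\ge n^{-o(1)}\min\{R/\sqrt n,\ R^4/S\}$.

[Step 2] It remains to show that $\mathcal E=\Omega(R^2/n)$, even with unlimited memory.
Bounds of this kind are due to \citet{mansouri2025}. We give a version with a margin and a known class-prior.

On a finite set, use $k(x,x')=(1+\one\{x=x'\})/2$, which is a Gaussian kernel on the vertices of a simplex.
Take $d=\lfloor R^2/18\rfloor$ blocks of $M$ points, and put $\sigma=\pi_+(1-\pi_+)/(4n)$.
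In each block, one uniformly chosen point is negative and has mass $\sigma$.
The other points are positive and share mass $\sigma$ equally.
One further point of each class takes the remaining mass of that class.
The labeling function has squared norm at most $8d+10\le R^2$.

If $n=\np$, take $M=2$, so that the unlabeled sample is uninformative.
The positive sample misses a given block with probability at least $3/4$.
The conditional expected error in that block is then $\sigma$.

If $n=\nun$, take $M=2N+1$ and reveal the labels of all sampled points.
The negative point of a given block is unseen with probability at least $3/4$.
It is then uniform among the $M'\ge N+1$ unseen points of the block.
Classifying a fraction $y$ of them as negative has expected error
\[
(1-y)\sigma+y\sigma\frac{M'-1}{M-1}\ge\frac\sigma2 .
\]
In both cases $\mathcal E\ge3d\sigma/8=\Omega(R^2/n)$.
Together with Step 1, this proves the theorem.
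\end{proof}

\subsection{Proof of Corollary \ref{cor:rcn}}

\begin{proof}
Take a separable PU problem with $\pi_+=1/2$ and equal sample sizes, and alternate the two samples in the list.
Use the random string to turn the $i$-th pair into $(x_i^{\rm p},+1)$, $(x_i^{\rm u},+1)$ or $(x_i^{\rm u},-1)$, with probabilities $3/9$, $2/9$ and $4/9$.
This needs no memory.

With respect to $P_X$, the labels $+1$ and $-1$ have densities $8/9$ and $4/9$ on the positive class, and $2/9$ and $4/9$ on the negative class.
Each label is therefore wrong with probability exactly $1/3$, and the new marginal lies between $\frac23P_X$ and $\frac43P_X$.
A clean error of at most $2\eps/3$ would give a PU error of at most $\eps$, contradicting Theorem \ref{thm:lower} with $\kappa=2$.
\end{proof}

\end{document}
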